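# The Optimal Acceleration of Sublinear Convergence at Degenerate Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson acceleration (AA) often makes a sublinearly converging iteration much faster. We determine how much speedup can be guaranteed, by AA or by any other deterministic method. We consider maps on a Hilbert space that contract on the complement of a known finite-dimensional subspace, have Lipschitz derivatives up to order $\nu-1$ with $\nu\ge2$, and have a fixed point at which the reduced residual vanishes to exact order $p>1$. There is a sharp threshold $p_*$, equal to $\nu$ for general maps and to $2\nu-1$ for gradient maps. For $p\le p_*$, an Anderson-type scheme with fixed memory and problem-dependent parameters converges linearly. For $p>p_*$, it reaches error $\exp(-c\sqrt k)$ after $k$ evaluations, and in infinite dimensions this is optimal. Indeed, for every deterministic method there is a map with one slow direction and a globally convergent Picard iteration on which the error is at least $\exp(-C\sqrt k)$ for all $k$. In particular, when the Hessian is only assumed Lipschitz, no deterministic first-order method has a dimension-free linear rate at minimizers of any growth order above four.

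**Keywords** Anderson acceleration · Sublinear convergence · Degenerate fixed points · Lower complexity bounds

## 1 Introduction

Anderson acceleration (AA) [2, 26] speeds up an iteration $x_{k+1}=g(x_k)$ by mixing recent iterates. For contractions there is now a substantial theory, covering local convergence [25], the gain at each step [12, 20], improved asymptotic factors for affine maps [16], and global convergence [21]. Much less is known when $g'(x^*)$ has the eigenvalue one at the fixed point $x^*$, so that the iteration converges only sublinearly.

Rebholz and Xiao [22] studied this case. Their one-step estimate says that AA of depth one raises a local order $r<1$ to at least $\frac{r+1}{2}$. In their experiments AA converged almost linearly on a scalar problem, but remained sublinear on a Bingham flow. This leaves a basic question. Can acceleration always turn sublinear convergence into linear convergence, and if not, what is the best possible rate?

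We answer it for maps with a known finite-dimensional space of slow directions. Two numbers decide the outcome. One is the smoothness $\nu$ of $g$, where $\nu=2$ is the Lipschitz derivative assumed in [22]. The other is the order $p$ to which the residual vanishes along the slow manifold. Under Assumption 2.1 and condition (2.3) below, the optimal worst-case error after $k$ evaluations of $g$, among deterministic methods in infinite dimensions, is as follows.

| Class of maps | Error $\exp(-\Theta(k))$ | Error $\exp(-\Theta(\sqrt k))$ |
|---|---|---|
| General $g$ | $p\le\nu$ | $p>\nu$ |
| $g=I-\nabla F$ | $p\le2\nu-1$ | $p>2\nu-1$ |

The main result is the lower bound in the last column (Theorem 4.5). It holds with a single slow direction and an arbitrarily strong contraction in the others, and it applies to AA with any depth, damping or safeguard. It also shows that the law $r\mapsto\frac{r+1}{2}$ describes a limit on all methods (Corollary 4.7).

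The upper bounds (Theorem 3.3) are attained by a variant of AA whose coefficients reproduce polynomials in the slow variables. They are not claims about classical AA. For suitable parameters, the same scheme converges locally linearly for every analytic map whose derivative at the fixed point is a compact perturbation of a contraction, whatever the nullity or multiplicity (Corollary 3.4).

Several earlier results are related. Delahaye and Germain-Bonne [10] proved that no transformation accelerates all logarithmically convergent sequences. There the method only observes a sequence, while here it chooses where to evaluate the map. Oracle lower bounds are known for linear equations [17], stationary points [6], nonexpansive maps [18] and smooth contractions [14]. We know of none that excludes linear convergence with just one slow direction and a fixed spectral gap. Dallas and Pollock [7] analyze AA for Newton's method at singular roots, where the underlying iteration already converges linearly.

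Davis, Drusvyatskiy and Jiang [9] obtain accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ gradients under fourth-order growth; see also [8]. Squared logarithms of this kind arise from nested solves, and Fomin and Gasnikov [13] recently removed one for convex-concave problems with a small block. Our lower bound shows that the second logarithm is unavoidable for nonconvex objectives with Lipschitz Hessian at every growth order above four.

Section 2 fixes the setting. Section 3 gives the scheme and its rates, Sect. 4 proves the lower bound, and Sect. 5 concludes.

## 2 Mathematical Preliminaries

The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $u\otimes v$ for the operator $z\mapsto\langle v,z\rangle u$.

### 2.1 Degenerate Fixed Points

Let $X=\mathbb R^d\oplus Y$ be a real Hilbert space. We write $x=(s,y)$ and $g=(g_1,g_2)$, and we denote the residual by $w(x)=g(x)-x=(w_1,w_2)$. For a cube $K\subset\mathbb R^d$, the concentric cube of half the size is $\frac12K$.

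**Assumption 2.1** Let $K\subset\mathbb R^d$ be a closed cube, $\nu\ge2$ an integer and $0<q<1$. The map $g:K\times Y\to X$ is Lipschitz and has the following properties.

1. $\|g_2(s,y)-g_2(s,y')\|\le q\|y-y'\|$. We denote the fixed point of $g_2(s,\cdot)$ by $h(s)$.
2. On a tube $\|y-h(s)\|<r_0$, the derivatives of $g$ of orders $1,\dots,\nu-1$ exist and are bounded and Lipschitz.
3. The *reduced residual* $\phi(s)=s-g_1(s,h(s))$ has a zero in $\frac12K$.

The graph of $h$ is the slow manifold, and the fixed points of $g$ are the points $(s,h(s))$ with $\phi(s)=0$. By the implicit function theorem, $h$ and $\phi$ have Lipschitz derivatives up to order $\nu-1$. We also have

$$
(1-q)\|y-h(s)\|\le\|w_2(s,y)\|\le2\|y-h(s)\|,\qquad \|w(s,y)+(\phi(s),0)\|\le C\|y-h(s)\|. \tag{2.1}
$$

Let $Z$ be the zero set of $\phi$ in $K$. We say that $g$ has an *error bound with exponent $p$* if

$$
\operatorname{dist}(s,Z)^p\le C|\phi(s)|\qquad(s\in K). \tag{2.2}
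$$

We say that the fixed point $x^*=(s^*,h(s^*))$ has *order $p$* if

$$
|\phi(s)|\asymp|s-s^*|^p\qquad(s\in K). \tag{2.3}
$$

For $p>1$, condition (2.3) makes the null space of $I-g'(x^*)$ exactly $d$-dimensional. The scalar model is $g(s)=s-|s|^{p-1}s$, whose Picard errors decay like $k^{-1/(p-1)}$. The example $s/(1+s)$ of [22] has order two.

We call $g$ a *gradient map* if $g=I-\nabla F$. In that case $\nu=2$ means that $F$ has a Lipschitz Hessian, and a minimizer of order $p$ has growth order $p+1$.

### 2.2 Acceleration Methods

Given stored iterates $x^0,\dots,x^m$ with residuals $w^j$, AA with damping $\beta$ computes

$$
\min_{\sum_j\alpha_j=1}\Big\|\sum_j\alpha_jw^j\Big\| \tag{2.4}
$$

and moves to $\sum_j\alpha_j(x^j+\beta w^j)$.

By a *method* we mean any deterministic rule that produces points $x_1,x_2,\dots$, where $x_k$ depends on $g$ only through $g(x_1),\dots,g(x_{k-1})$. For gradient maps it may also use the values of $F$ at these points. The method may know the splitting of $X$ and all constants above, and its memory and arithmetic are unrestricted. Thus $k$ always counts evaluations. A method that reports separate approximations fits this model after at most doubling $k$.

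## 3 An Anderson-Type Scheme for Degenerate Fixed Points

An arbitrary affine combination of points on a curved slow manifold leaves that manifold. The resulting error can be far larger than the reduced residual, which has size $|s-s^*|^p$. We therefore restrict the coefficients in (2.4) to interpolation weights. Treating the slow variables separately and relaxing the rest goes back to the recursive projection method [23], and polynomial predictors are standard in continuation [1].

### 3.1 The Scheme

Fix an even integer $M$. Divide a cube of half-side $\ell$ into $(2M)^d$ cells of side $\eta=\ell/M$. On this mesh take the continuous Lagrange elements of degree $\nu-1$ in each variable, with equally spaced nodes $s^0,\dots,s^m$ and nodal basis $\alpha_0,\dots,\alpha_m$. The depth $m=(2M(\nu-1)+1)^d-1$ does not depend on $\ell$. The weights satisfy

$$
\sum_j\alpha_j=1,\qquad \sum_j|\alpha_j|\le C,\qquad \sum_j\|\alpha_j'\|\le C/\eta .
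$$

If $u$ has values in a Hilbert space and a Lipschitz derivative of order $\nu-1$, then Taylor's theorem gives on each cell (cf. [5])

$$
\Big\|u-\sum_j\alpha_ju(s^j)\Big\|\le C\eta^\nu,\qquad \Big\|u'-\sum_j\alpha_j'u(s^j)\Big\|\le C\eta^{\nu-1}. \tag{3.1}
$$

These constants are independent of $M$ and $\ell$.

**Algorithm 3.1** Choose $M$ and an exponent $a\ge\nu$.

*Step 0.* Let $K_0=K$, with half-side $\ell_0$. Choose $y_0\in Y$ and set $\hat h_{-1}\equiv y_0$.

*Stage $i=0,1,2,\dots$* Mesh the cube $K_i$, which has half-side $\ell_i=2^{-i}\ell_0$, and put $\eta_i=\ell_i/M$.

[a.] At each node $s^j$, start from $y=\hat h_{i-1}(s^j)$ and repeat $y\leftarrow g_2(s^j,y)$ until $\|w_2(s^j,y)\|\le\eta_i^a$. Call the result $y^j$, and let $w^j=w(s^j,y^j)$.

[b.] Set $\hat h_i=\sum_j\alpha_jy^j$.

[c.] Choose $\hat s\in\frac12K_i$ by one of the following rules.

- Rule A: minimize $\|\sum_j\alpha_j(s)w^j\|$ over $s\in\frac12K_i$.
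- Rule G: minimize $|w_1^j+T_j^*w_2^j|$ over the nodes in $\frac12K_i$, where $T_j=\hat h_i'(s^j)$ is taken on any cell containing $s^j$.
- Rule N: minimize $\|w^j\|$ over the nodes in $\frac12K_i$.

[d.] Let $K_{i+1}$ have center $\hat s$ and half-side $\ell_i/2$.

Since $K_{i+1}\subset K_i$, every new starting point $(s,\hat h_i(s))$ is an affine combination of stored iterates. Rule A is (2.4) with constrained coefficients. Rule G is an adjoint correction in the spirit of [19].

### 3.2 Convergence Rates

**Lemma 3.2** *Let Assumption 2.1 hold, and let $M$ be so large that $\eta_0\le1$ and $\eta_0^\nu<(1-q)r_0$. The following hold at every stage, with constants independent of $M$ and $i$.*

1. *$\|w^j+(\phi(s^j),0)\|\le C\eta_i^a$, and $\|\sum_j\alpha_j(s)w^j+(\phi(s),0)\|\le C\eta_i^\nu$ for $s\in K_i$.*
2. *For a gradient map, $|w_1^j+T_j^*w_2^j+\phi(s^j)|\le C\eta_i^{2\nu-1}$.*
3. *For $i\ge1$, every evaluation point satisfies $\|y-h(s)\|\le C\eta_i^\nu$, and each node needs at most $C(1+(a-\nu)\log(1/\eta_i))$ evaluations.*

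*Proof* The stopping test and (2.1) give $\|y^j-h(s^j)\|\le\eta_i^a/(1-q)$. Statement 1 follows from (2.1) and from (3.1) applied to $\phi$. Applying (3.1) to $h$ gives

$$
\|\hat h_i-h\|\le C\eta_i^\nu,\qquad \|T_j-h'(s^j)\|\le C\eta_i^{\nu-1}. \tag{3.2}
$$

For statement 2, fix $s$ and let $A=w'(s,h(s))$, which is self-adjoint. Differentiating $w_2(s,h(s))=0$ shows that $A(\xi,h'(s)\xi)\in\mathbb R^d\oplus\{0\}$ for every $\xi\in\mathbb R^d$. Hence $A(0,v)$ is orthogonal to $(\xi,h'(s)\xi)$ for every $v\in Y$. This says that the $y$-derivative of $w_1(s,y)+h'(s)^*w_2(s,y)$ vanishes at $y=h(s)$. Since $w'$ is Lipschitz,

$$
|w_1^j+h'(s^j)^*w_2^j+\phi(s^j)|\le C\eta_i^{2\nu}.
$$

By (3.2), replacing $h'(s^j)$ with $T_j$ adds at most $C\eta_i^{2\nu-1}$.

For statement 3, apply (3.2) at stage $i-1$. The starting error at stage $i$ is at most $C(2\eta_i)^\nu$. Each sweep reduces $\|y-h(s^j)\|$ by the factor $q$, and the count follows from (2.1). □

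**Theorem 3.3** (Attainable rates) *Let Assumption 2.1 hold. Let $M$ be sufficiently large, depending only on $K$, $\nu$, $p$ and the constants in the hypotheses. Then the evaluation points $x_k$ of Algorithm 3.1 converge to a fixed point $x^*$, at the following rates.*

(a) *If (2.2) holds with $p\le\nu$, then Rule A with $a=\nu$ gives $\|x_k-x^*\|\le Ce^{-ck}$.*

(b) *If $g$ is a gradient map and (2.3) holds with $p\le2\nu-1$, then Rule G with $a=\nu$ gives $\|x_k-x^*\|\le Ce^{-ck}$.*

(c) *If (2.3) holds with $p>\nu$, then Rule N with $a=p$ gives $\|x_k-x^*\|\le Ce^{-c\sqrt k}$.*

*Proof* We show by induction that $\frac12K_i$ meets $Z$. This is assumed for $i=0$.

In each case, Lemma 3.2 shows that the quantity minimized in step [c.] differs from $|\phi|$ by at most $C\eta_i^p$. Some admissible point also has $|\phi|\le C\eta_i^p$. In case (a) we take a zero in $\frac12K_i$. In cases (b) and (c) we take the node of $\frac12K_i$ closest to $s^*$ and use the upper bound in (2.3).

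It follows that $|\phi(\hat s)|\le C\eta_i^p$, and so $\operatorname{dist}(\hat s,Z)\le C\ell_i/M$. The constant is independent of $M$. For large $M$ the distance is therefore at most $\ell_i/4$, and $\frac12K_{i+1}$ meets $Z$.

The nested cubes shrink to a point $s^*\in Z$. By Lemma 3.2(3), all evaluation points of stage $i\ge1$ lie within $C2^{-i}$ of $x^*=(s^*,h(s^*))$. The number of evaluations up to the end of stage $i$ is $O(i)$ if $a=\nu$, and $O(i^2)$ if $a>\nu$. □

Part (a) does not require an isolated fixed point, and $d$ may exceed the nullity. This gives a general local statement.

**Corollary 3.4** (Analytic maps) *Let $g$ be real analytic near a fixed point $\bar x$ in a separable Hilbert space. Suppose that $g'(\bar x)$ is the sum of a compact operator and an operator of norm less than one. For every starting point close enough to $\bar x$, there are parameters for which a localized form of Algorithm 3.1 converges R-linearly to a fixed point of $g$.*

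*Proof* Let $\mathbb R^d$ be the span of the first $d$ vectors of any orthonormal basis. For large $d$, the compression of the compact part to $Y$ is arbitrarily small. Hence $\|\partial_yg_2\|\le q<1$ near $\bar x$.

Take a small closed ball $\mathcal B\subset Y$ and a much smaller cube $K$, both centered at the components of the starting point. If that point is close enough to $\bar x$, then $\bar s\in\frac12K$, and $g_2(s,\cdot)$ maps $\mathcal B$ into a strictly smaller concentric ball for all $s$ near $K$.

Localize by replacing $g(s,y)$ with $g(s,\Pi y)$, where $\Pi$ is the projection onto $\mathcal B$. The new map equals $g$ near the graph of $h$ and satisfies Assumption 2.1 for every $\nu$. Its reduced residual is analytic near $K$.

The Łojasiewicz inequality [4] states that a map which is analytic near a compact cube, and has a zero in it, satisfies (2.2) for some $p$. Choose $\nu\ge p$ and apply Theorem 3.3(a). □

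## 4 A Lower Bound for All Acceleration Methods

Theorem 3.3(c) spends about $i$ evaluations on the $i$th halving of the error. We now show that no method can avoid this cost in the worst case.

The fixed point will be encoded by a path in a binary tree of intervals, as in the proof that bisection is optimal [24]. Reading the $n$th turn of the path will require solving a linear system to relative accuracy $e^{-cn}$. The difficulty is that a method can work on many such systems at once, in arbitrary linear combinations, and can start on them in advance. We control this with a matrix logarithm.

Take $d=1$ for now, and let $Y$ be separable and infinite-dimensional. We treat two cases together:

- **Case I** (general maps): $p_*=\nu$.
- **Case II** (gradient maps): $p_*=2\nu-1$.

Fix $p>p_*$ and $q\in(0,1)$, and put

$$
\tau=\tfrac1{40},\qquad \epsilon=\tfrac15(p-p_*),\qquad \omega=\tfrac q4,\qquad \kappa=\log(1+\omega^{-2}).
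$$

Two small constants, $\sigma\le\frac12$ and $\delta$, are fixed in Lemmas 4.3 and 4.4. They depend only on $\nu,p,q$.

To every sequence $x_k=(s_k,y_k)$ in $X$ we attach a map $g$, in such a way that $g(x_k)$ depends only on $x_1,\dots,x_k$. All free choices below are made by a fixed rule.

### 4.1 The Information Carried by One Evaluation

Let $H$ be a Hilbert space with a finite-dimensional subspace $E$, and let $z_1,\dots,z_T\in H$, where $\dim H\ge\dim E+2T$. Following the resisting oracle of [17], choose successively for $j=1,\dots,T$:

- a unit vector $v_j\perp v_1,\dots,v_{j-1}$ such that $z_j\in\operatorname{span}(v_1,\dots,v_j)$;
- a unit vector $u_j$ orthogonal to $E$, to $v_1,\dots,v_j$, and to $u_1,\dots,u_{j-1}$.

Set $Q=\omega\sum_ju_j\otimes v_j$ and $R=I-Q$, so that $\|Q\|\le\omega$. Define $L_j:E\to H$ and $G_j:E\to E$ by

$$
L_0\theta=\theta,\qquad L_j\theta=L_{j-1}\theta+\omega^{-1}\langle L_{j-1}\theta,v_j\rangle u_j,\qquad G_j=L_j^*L_j .
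$$

**Lemma 4.1** *The following hold.*

1. *$R^*e=e$ for $e\in E$. The vectors $Rz_j$ and $R^*Rz_j$ depend only on $z_1,\dots,z_j$.*
2. *The projection of $L_j\theta$ onto $E$ is $\theta$, and $L_j\theta\perp Rz_i$ for $i\le j$.*
3. *$G_0=I$, and $\log G_j-\log G_{j-1}$ is positive semidefinite with trace at most $\kappa$.*

*Proof* We have $Q^*E=0$ and

$$
Qv_j=\omega u_j,\qquad Q^*u_j=\omega v_j,\qquad Q^*v_j=\omega\sum_{i<j}\langle u_i,v_j\rangle v_i .
$$

These identities prove statement 1.

By its definition, $L_j\theta$ is orthogonal to $Rv_j=v_j-\omega u_j$. Adding a multiple of $u_j$ does not change the inner product with $Rv_i$ for $i<j$, or the projection onto $E$. Statement 2 follows by induction.

Since $u_j$ is orthogonal to the range of $L_{j-1}$, we have $G_j=G_{j-1}+\lambda\otimes\lambda$ with $\lambda=\omega^{-1}L_{j-1}^*v_j$. The operator $L_{j-1}G_{j-1}^{-1}L_{j-1}^*$ is an orthogonal projection. Hence

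$$
\frac{\det G_j}{\det G_{j-1}}=1+\langle\lambda,G_{j-1}^{-1}\lambda\rangle\le1+\omega^{-2},
$$

which is the trace bound. Positivity follows from the operator monotonicity of the logarithm: $0\prec A\preceq B$ implies $\log A\preceq\log B$ [3, Chap. V]. □

Log-determinant potentials are familiar from online learning [15]. Here we also use the diagonal entries of $\log G_j$, which divide the total among the coordinates of $E$.

### 4.2 Choosing a Path

Consider the infinite binary tree, with root $I_0$ at level zero. Set

$$
c_0=\frac{\sigma^2\epsilon\log(1/\tau)}{6\kappa},\qquad \Delta_n=\lfloor c_0n\rfloor,\qquad t_n=\Delta_1+\dots+\Delta_n,\qquad t_0=0 .
$$

Split $Y=\bigoplus_{n\ge1}Y_n$ with $\dim Y_n=2^n+2t_n$. In $Y_n$ fix orthonormal vectors $e_J$, one for each node $J$ of level $n$, and let $E_n$ be their span.

Write $y_{k,n}$ for the component of $y_k$ in $Y_n$. Apply Sect. 4.1 in $Y_n$ to the vectors $y_{1,n},\dots,y_{t_n,n}$. This gives operators $Q_n$, $R_n$, $L_{n,j}$ and $G_{n,j}$.

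**Lemma 4.2** *There is a path $I_0,I_1,I_2,\dots$ down the tree with the following property. For each $n\ge1$ and each child $J$ of $I_{n-1}$, there is a vector $\pi_J\in Y_n$ such that:*

1. *$\pi_J\perp R_ny_{k,n}$ for $k\le t_n$;*
2. *$\langle\pi_J,e_J\rangle=1$, $\langle\pi_J,e_{J'}\rangle=0$ for the sibling $J'$, and $|\langle\pi_J,e_{J''}\rangle|\le2\sigma$ for every other node $J''$ of level $n$;*
3. *$\|\pi_J\|\le2\tau^{-\epsilon n}$.*

*The node $I_n$ and these two vectors depend only on $x_1,\dots,x_{t_n}$.*

*Proof* For a node $I$ of level less than $m$, and for $j\le t_m$, let

$$
\mu_m(j,I)=\sum_J\langle e_J,(\log G_{m,j})e_J\rangle ,
$$

where $J$ runs over the level-$m$ descendants of $I$. By Lemma 4.1(3), this quantity starts at zero and increases by between $0$ and $\kappa$ with each increment of $j$.

We choose the path with a discounted potential, in the manner of Erdős and Selfridge [11]. Put

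$$
P_n=\sum_{m>n}\left(\tfrac34\right)^{m-n}\mu_m(t_n,I_n),\qquad \tilde P_n=\sum_{m\ge n}\left(\tfrac34\right)^{m-n+1}\mu_m(t_n,I_{n-1}).
$$

Then $P_0=0$ and $\tilde P_n\le P_{n-1}+3\kappa\Delta_n$. The values of $P_n$ for the two possible choices of $I_n$ add up to at most $\frac43\tilde P_n$. Choose the child with the smaller value, so that $P_n\le\frac23\tilde P_n$. Since $\Delta_n$ is nondecreasing, induction gives $P_n\le6\kappa\Delta_n$ and $\tilde P_n\le9\kappa\Delta_n$. In particular,

$$
\mu_n(t_n,I_{n-1})\le\tfrac43\tilde P_n\le12\kappa c_0n. \tag{4.1}
$$

Let $U\subset E_n$ be spanned by the vectors $e_J$ of the two children of $I_{n-1}$, and let $P_U$ be the orthogonal projection onto $U$. Let $\mathcal P$ be the spectral projection of $G=G_{n,t_n}$ for the eigenvalues at most $\tau^{-2\epsilon n}$. Since $G\succeq I$,

$$
I-\mathcal P\preceq\frac{\log G}{2\epsilon n\log(1/\tau)} .
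$$

By (4.1) and the choice of $c_0$, the compression of $I-\mathcal P$ to $U$ has trace at most $\sigma^2$. Thus $\|(I-\mathcal P)u\|\le\sigma\|u\|$ on $U$, and $P_U\mathcal P|_U\succeq\frac34I$.

For a child $J$, solve $P_U\mathcal Pu=e_J$ with $u\in U$, so that $\|u\|\le\frac43$. The vector $\theta=\mathcal Pu$ satisfies $P_U\theta=e_J$. Its component orthogonal to $U$ has norm at most $\|(I-\mathcal P)u\|\le2\sigma$.

Set $\pi_J=L_{n,t_n}\theta$. Properties 1 and 2 follow from Lemma 4.1(2). Property 3 follows from $\|\pi_J\|^2=\langle\theta,G\theta\rangle\le\tau^{-2\epsilon n}\|\theta\|^2$. □

We abbreviate $\pi_n=\pi_{I_n}$, $Q=\bigoplus_nQ_n$ and $R=I-Q$.

### 4.3 The Hard Maps

Give the root the center $0$. Give the two children of a level-$n$ node with center $c_J$ the centers $c_J\pm\tau^n$. The centers along the path converge to a point $s^*$, and

$$
|s^*-c_{I_n}|\le\frac{\tau^n}{1-\tau}. \tag{4.2}
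$$

Fix a smooth profile $\beta$ that is nonnegative on $[0,\infty)$ and vanishes for $|t|\ge9/\tau$.

- In Case I, $\beta$ is odd, equals $0$ on $[0,2]$, and equals $1$ on $[3,8/\tau]$. Put $\gamma=\beta$.
- In Case II, $\beta$ is even, equals $1$ on $[0,2]$, is nonincreasing on $[0,\infty)$, and has $\beta\beta'<0$ on $[3,8/\tau]$. Put $\gamma=-\beta\beta'$.

In both cases $\gamma$ is odd, nonnegative on $[0,\infty)$, zero on $[0,2]$, and positive on $[3,8/\tau]$.

For a node $J$ of level $n\ge1$, let $\beta_J(s)=\beta((s-c_J)/\tau^n)$. If $I$ is the parent of $J$, then $\beta_J$ is supported in the *zone* $|s-c_I|\le10\tau^{n-1}$. Distinct centers of level $n-1$ are at least $\tau^{n-2}=40\tau^{n-1}$ apart, so their zones are disjoint. The zone of $I_{n-1}$ contains $s^*$, and the other zones of that level are at distance greater than $\tau^n$ from $s^*$.

Define

$$
H_n=\delta\tau^{n(\nu+\epsilon)},\qquad b_n(s)=H_n\sum_{J\text{ of level }n}\beta_J(s)e_J,\qquad b=\sum_{n\ge1}b_n .
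$$

At most two terms of $b_n$ are nonzero near any $s$. Hence

$$
\|b_n^{(r)}\|\le C\delta\tau^{n(\nu+\epsilon-r)}\qquad(0\le r\le\nu+1). \tag{4.3}
$$

The function $b$ does not depend on the sequence $(x_k)$. Finally, let $\phi_0$ be smooth, odd and nondecreasing, with $\phi_0=0$ on $[0,2]$ and $\phi_0=1$ on $[3,\infty)$.

**The map in Case I.** Set $\psi=\sum_n\delta^2\tau^{4\epsilon n}\pi_n$ and

$$
g(s,y)=\big(s-\delta^3\phi_0(s)-\langle\psi,Ry\rangle,\ \ Qy+b(s)\big). \tag{4.4}
$$

**The map in Case II.** Set $\vartheta_n=\delta\tau^{3\epsilon n}$ and

$$
B_n=R_n^*(I+\vartheta_n\pi_n\otimes\pi_n)^{-1}R_n,\qquad B=\bigoplus_nB_n .
$$

Let $\chi$ be smooth and compactly supported, with $\chi(t)=t$ on $[-2,2]$. We take $g=I-\nabla F$, where

$$
F(s,y)=\delta^3\int_0^s\phi_0+\tfrac12\|b(s)\|^2+\tfrac12\langle By,y\rangle-\sum_{n\ge1}\ \sum_{J\text{ of level }n}H_n\beta_J(s)\,\tau^n\chi\big(\tau^{-n}\langle e_J,y\rangle\big). \tag{4.5}
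$$

The last sum equals $\langle b(s),y\rangle$ on the slow manifold. The cutoff $\chi$ provides the extra derivative that $F$ needs.

**Lemma 4.3** *If $\sigma$ is small enough, then for all small $\delta$ the map $g$ is of class $C^\nu$ on $X$, with bounded derivatives of orders $1,\dots,\nu$. It satisfies Assumption 2.1 with $K=[-4,4]$, and*

$$
\phi(s)\operatorname{sign}(s-s^*)\asymp\delta^3\min\{1,|s-s^*|^p\}\qquad(s\in\mathbb R). \tag{4.6}
$$

*All constants are independent of the sequence $(x_k)$.*

*Proof* Put $f_n(s)=H_n^{-1}\langle\pi_n,b_n(s)\rangle$.

In Case I, (4.3) shows that $b\in C^\nu$ with norm at most $C\delta$. Lemma 4.2(3) gives $\|\psi\|\le C\delta^2$, and $\|Q\|\le q$. The slow manifold is $h=R^{-1}b$. Since $p=\nu+5\epsilon$,

$$
\phi=\delta^3\phi_0+\langle\psi,b\rangle=\delta^3\Big(\phi_0+\sum_n\tau^{np}f_n\Big). \tag{4.7}
$$

In Case II, consider derivatives of order $1\le r\le\nu+1$. For the level-$n$ part of the last sum in (4.5), they are bounded by $C\delta\tau^{n(\nu+1+\epsilon-r)}$. For $\|b_n\|^2$, they are bounded by $C\delta^2\tau^{n(2\nu+2\epsilon-r)}$. Both bounds are summable in $n$. Thus $F-\frac12\langle By,y\rangle$ is $C^{\nu+1}$, and these derivatives of it are at most $C\delta$.

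Since $\vartheta_n\|\pi_n\|^2\le4\delta$, the spectrum of $B$ lies in $[(1-\omega)^2/(1+4\delta),\,(1+\omega)^2]$. For small $\delta$ it follows that

$$
\|I-\partial_y^2F\|\le q,\qquad \|F''\|\le\tfrac74. \tag{4.8}
$$

The point $y=B^{-1}b(s)$ has $n$th component of norm at most $CH_n\le\tau^n$. The cutoffs are inactive there, so $\partial_yF=By-b=0$ and $h=B^{-1}b$. Since $R_n^*b_n=b_n$, the $n$th component $h_n$ of $h$ satisfies

$$
R_nh_n=b_n+\vartheta_n\langle\pi_n,b_n\rangle\pi_n. \tag{4.9}
$$

Therefore

$$
F(s,h(s))=\delta^3\int_0^s\phi_0-\tfrac12\sum_n\vartheta_n\langle\pi_n,b_n(s)\rangle^2 .
$$

The reduced residual is the derivative of this function. Since $p+1=2\nu+5\epsilon$,

$$
\phi=\delta^3\Big(\phi_0-\sum_n\tau^{n(p+1)}f_nf_n'\Big). \tag{4.10}
$$

We now treat both cases together. By Lemma 4.2(2), $f_n=\beta_{I_n}$ on the zone of $I_{n-1}$. Outside that zone $\beta_{I_n}=0$, $|f_n|\le C\sigma$ and $|f_n'|\le C\sigma\tau^{-n}$. Hence both (4.7) and (4.10) take the form

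$$
\delta^{-3}\phi(s)=\phi_0(s)+\sum_n\tau^{np}\Big(\gamma\big((s-c_{I_n})/\tau^n\big)+\varrho_n(s)\Big),
$$

where $|\varrho_n|\le C\sigma$ and $\varrho_n(s)=0$ for $|s-s^*|\le\tau^n$.

By (4.2), the $n$th term containing $\gamma$ vanishes for $|s-s^*|<\tau^n/2$. Wherever it is nonzero it has the sign of $s-s^*$, and so does $\phi_0$. Summing over those $n$ with $\tau^n\le2|s-s^*|$ gives the upper bound in (4.6). The same summation bounds the total contribution of the $\varrho_n$ by $C\sigma\min\{1,|s-s^*|^p\}$.

For the lower bound, suppose first that $0<|s-s^*|<5$. Choose $n\ge1$ with $5\tau^n\le|s-s^*|<5\tau^{n-1}$. Then $|s-c_{I_n}|/\tau^n\in[3,8/\tau]$, so this one term contributes at least $c|s-s^*|^p$. If instead $|s-s^*|\ge5$, then $|\phi_0(s)|=1$.

The constants $c$ and $C$ here do not depend on $\sigma$, so (4.6) holds once $\sigma$ is small. Finally, $|s^*|<2$ gives $s^*\in\frac12K$. □

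Thus $g$ has the unique fixed point $x^*=(s^*,y^*)$ with $y^*=h(s^*)$, and it has order $p$. From (2.1) and (4.6) we also obtain

$$
\|w(x)\|\ge c\min\{1,\|x-x^*\|^p\}\qquad(x\in X). \tag{4.11}
$$

**Lemma 4.4** *For small $\delta$, the Picard iteration for $g$ converges to $x^*$ from every starting point, with error $O(k^{-1/(p-1)})$.*

*Proof* In Case I, put $\tilde y=y-y^*$, $\xi=s-s^*-\langle\psi,\tilde y\rangle$ and $N=\max\{|\xi|,\|\tilde y\|\}$. For small $\delta$ we have $\|\psi\|\le\frac14$ and $\phi(s)=\lambda(s-s^*)$ with $0\le\lambda\le1$. By (4.4), one Picard step gives

$$
\xi_+=\xi-\phi(s)=(1-\lambda)\xi-\lambda\langle\psi,\tilde y\rangle,\qquad \|\tilde y_+\|\le\omega N+C\delta N\le N/2 .
$$

If $|\xi|\le N/2$, then $N_+\le N/2$. Otherwise $|s-s^*|\ge N/4$ and $|\xi_+|\le(1-\frac34\lambda)N$. So $N$ never increases. In the second situation (4.6) gives $\lambda\ge cN^{p-1}$, with $c$ depending on the starting point. Hence $N_+\le N-cN^p$, which gives the rate.

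In Case II, (4.8) gives $F(g(x))\le F(x)-\frac18\|\nabla F(x)\|^2$. By (4.6) and (4.8), the sublevel sets of $F$ are bounded. On each of them,

$$
D:=F(x)-F(x^*)\asymp|s-s^*|^{p+1}+\|y-h(s)\|^2,\qquad \|\nabla F(x)\|\ge c\big(|s-s^*|^p+\|y-h(s)\|\big).
$$

Therefore $D_+\le D-cD^{2p/(p+1)}$. This gives $D=O(k^{-(p+1)/(p-1)})$ and the stated error. □

### 4.4 The Lower Bound

**Theorem 4.5** (No method beats $\exp(-C\sqrt k)$) *Let $d\ge1$, $\nu\ge2$, $q\in(0,1)$, and let $Y$ be separable and infinite-dimensional. Suppose $p>\nu$. For every deterministic method there is a $C^\nu$ map $g:X\to X$ with the following properties.*

1. *It satisfies Assumption 2.1 with $K=[-4,4]^d$, and its unique fixed point $x^*$ has order $p$.*
2. *Its Picard iteration converges from every starting point, with error $O(k^{-1/(p-1)})$.*
3. *The points produced by the method satisfy*

$$
\|x_k-x^*\|\ge e^{-C\sqrt k},\qquad \|g(x_k)-x_k\|\ge e^{-C\sqrt k}\qquad\text{for all }k\ge1. \tag{4.12}
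$$

*If $p>2\nu-1$, then $g$ can be taken to be a gradient map $I-\nabla F$, where $x^*$ is the global minimizer of $F$ and the method may also use values of $F$. The constant $C$, and the constants in Assumption 2.1 and (2.3), depend only on $d,\nu,p,q$.*

**Remark 4.6** Since the constants are uniform, one choice of $M$ in Theorem 3.3(c) works for all these maps. The upper and lower bounds therefore match on a single class. For $\nu=2$, the theorem covers general maps of every order above two and minimizers of every growth order above four.

*Proof* First let $d=1$. We check that $g(x_k)$, and $F(x_k)$ in Case II, depend only on $x_1,\dots,x_k$. All ingredients of (4.4) and (4.5) are fixed in advance except $Q_n$ and $\pi_n$.

If $t_n<k$, these two objects are determined by earlier points. If $k\le t_n$, Lemma 4.2(1) gives

$$
\langle\pi_n,R_ny_{k,n}\rangle=0,\qquad B_ny_{k,n}=R_n^*R_ny_{k,n}.
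$$

By Lemma 4.1(1), the contribution of block $n$ then depends only on $x_1,\dots,x_k$.

We may therefore define $(x_k)$ recursively, by giving these values to the method. The map attached to the resulting sequence reproduces every value given, so $(x_k)$ is the run of the method on that map. Statements 1 and 2 are Lemmas 4.3 and 4.4.

Fix $k$ and let $n$ be the least index with $t_n\ge k$. Since $t_n\sim c_0n^2/2$, we have $n\le C\sqrt k$. Write $y_n^*$ for the component of $y^*$ in $Y_n$. We claim that some child $J$ of $I_{n-1}$ satisfies

$$
|\langle\pi_J,R_ny_n^*\rangle|\ge H_n .
$$

In Case I, take $J$ to be the sibling of $I_n$. Then $|s^*-c_J|/\tau^n\in[3,8/\tau]$, so $|\beta_J(s^*)|=1$. The claim follows from $R_ny_n^*=b_n(s^*)$ and Lemma 4.2(2).

In Case II, take $J=I_n$. Then $\beta_J(s^*)=1$, and (4.9) gives $\langle\pi_n,R_ny_n^*\rangle=H_n(1+\vartheta_n\|\pi_n\|^2)$.

In both cases $\pi_J\perp R_ny_{k,n}$. Hence

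$$
\|x_k-x^*\|\ge\frac{H_n}{\|R_n\|\,\|\pi_J\|}\ge\frac\delta4\,\tau^{n(\nu+2\epsilon)}\ge e^{-C\sqrt k}.
$$

The bound for the residual follows from (4.11).

For $d>1$, add $d-1$ uncoupled coordinates, each with the map $t\mapsto t-\delta\varphi(t)$. Here $\varphi$ is odd and nondecreasing, equals $|t|^{p-1}t$ near zero, is smooth elsewhere, and is constant for large $t$. It is $C^\nu$ because $p>\nu$. All stated properties are preserved. □

We can now return to the local order measured in [22],

$$
r_k=\frac{\log(\rho_{k+1}/\rho_k)}{\log(\rho_k/\rho_{k-1})},\qquad \rho_k=\|w(x_k)\| .
$$

A power law $\rho_k=k^{-a}$ has $r_k=1-\frac1k+O(k^{-2})$. Applying $r\mapsto\frac{r+1}{2}$ gives $1-\frac1{2k}+O(k^{-2})$, which is the local order of $e^{-c\sqrt k}$. No method can guarantee a smaller coefficient than $\frac12$.

**Corollary 4.7** *If the residual norms of the run in Theorem 4.5 are eventually strictly decreasing, then $\limsup_{k\to\infty}k(1-r_k)\ge\frac12$.*

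*Proof* Otherwise $r_k\ge1-\theta/k$ for all large $k$, with some $\theta\in(0,\frac12)$. Multiplying these inequalities gives $\log(\rho_k/\rho_{k+1})\ge ck^{-\theta}$. Then $\rho_k\le C\exp(-ck^{1-\theta})$, which contradicts (4.12). □

**Remark 4.8** The lower bound persists if the method may compute products $g'(x)v$, each counted as one evaluation. Such a product uses the unknown operators only through the $Y$-component of $v$, which we append to the sequence $(y_k)$. Newton–Krylov methods are thus covered, including Hessian-vector products in Case II. Adjoint products are not covered in Case I.

**Remark 4.9** Below the threshold, linear convergence is also the best possible, for the classical reason [17]. Apply Sect. 4.1 with $H=Y$, $T=\infty$ and $E$ spanned by a unit vector $e$. Take any admissible reduced residual $\phi$, and use $g(s,y)=(s-\phi(s),Qy+e)$. For gradient maps use the second component $y-R^*Ry+e$ instead. In both cases $Ry^*=e$. By Lemma 4.1, $\langle L_ke,R(y^*-y_k)\rangle=1$ and $\|L_ke\|^2\le e^{\kappa k}$. Hence $\|y_k-y^*\|\ge\frac12e^{-\kappa k/2}$, which completes the table in Sect. 1.

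## 5 Conclusions

For fixed points of exact order $p$ with a known finite-dimensional slow space, smoothness decides whether sublinear convergence can be made linear. It can if $p\le\nu$, and for gradient maps if $p\le2\nu-1$. Beyond these thresholds the optimal deterministic rate in infinite dimensions is $\exp(-\Theta(\sqrt k))$. That rate corresponds to the improvement of the local order from $r$ to $\frac{r+1}{2}$ proposed in [22].

The results have several limits. The lower bound makes no claim about randomized methods or a fixed finite dimension. Its maps are not claimed to be nonexpansive in the norm of $X$, nor its objectives to be convex. Algorithm 3.1 is a theoretical scheme: its parameters depend on the problem, its depth grows exponentially with $d$, and we have not tested it numerically. Whether classical AA with a simple safeguard attains the optimal rates remains open.
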